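# Lower Bounds for Slack Matching with a Library of Half-Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Prakash and Martin express slack matching as a mixed integer linear program (MILP) that chooses how many copies of one buffer to place on each channel. We prove two limits on extending this approach exactly to a library of buffer types. Both hold for half-buffers that meet their delay assumption but may have unequal rising and falling delays. First, when delays are written in binary, it is PSPACE-complete to decide whether a library can bring one fixed ring of three processes to a fixed cycle time. Hence no exact MILP can be generated in polynomial time unless NP = PSPACE. Second, for some libraries of $k$ types, every rational MILP that gives the dynamic slack of pipelines of all lengths, even up to an additive constant, has $2^{\Omega(\sqrt k)}$ inequalities. This bound is unconditional and allows any number of integer variables. For integer delays and an even cycle time $\tau$ it is $\tau^{\Omega(1)}$, and $O(k\tau^3)$ inequalities suffice for every library in our class.**

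## I. Introduction

The processes of a quasi delay-insensitive circuit synchronize by handshakes, so a circuit built from fast processes can be slow because they wait for one another. *Slack matching* inserts buffers into channels until the cycle time is at most a target $\tau$. The number of messages that a pipeline can hold at this cycle time ranges over an interval, its *dynamic slack*.

Prakash and Martin [11] give two MILPs for slack matching. Both rest on a constant-size summary of a pipeline of $n$ copies of one buffer. In the first, two inequalities bound the dynamic slack in terms of $n$. In the second, the pipeline becomes a fixed graph whose weights depend on $n$ and its parity.

A designer may have several buffers, such as different sizings of one circuit, and may mix them on a channel. We show that these formulations have no compact exact extension to that setting. This is so even if all buffers use the same handshake and meet the delay bounds assumed in [11].

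1) With delays in binary, slack matching from a library is PSPACE-complete. The circuit and the target can be fixed, so that the library is the only input (theorem 1). The earlier lower bounds known to us establish NP-hardness [6], [10].

2) The two inequalities for dynamic slack must in general be replaced by $2^{\Omega(\sqrt k)}$ inequalities when there are $k$ types and pipelines may have any length (theorem 2). Additional integer variables do not help, and neither does a bounded additive error. Five types already rule out a description of constant size (corollary 2).

### A. Motivation

Let $S_3$ be a ring of three half-buffers that holds one message, with all forward and backward latencies equal to 1. Its cycle time is 6. Suppose that the target is 4.

Consider two buffer types, both with backward latency $13/8$. Type $U$ forwards a rising transition in time $1/8$ and a falling transition in time $3/8$. Type $V$ does the opposite. The additive rule of [11] uses the slower transition and gives each type a dynamic slack of exactly $3/32$. The ring lacks $8/32$, so the rule finds no solution.

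Nevertheless, inserting $UVUV$ into one channel meets the target, while inserting $UUVV$ does not. Both facts follow from lemma 1 below. A buffer of type $U$ widens the pulse that passes through it, and a second $U$ cannot accept the wider pulse at this cycle time.

The pulse width thus behaves as a bounded counter, which each buffer tests and updates. Our lower bounds come from making this counter compute.

### B. Outline

Section II derives the timing of a pipeline of different half-buffers. Section III proves PSPACE-completeness. Section IV bounds the size of MILPs for dynamic slack. Section V discusses prior work, and section VI concludes.

## II. Timing of Pipelines of Half-Buffers

### A. Event-Rule Model

Every stage that we construct is a weak-condition half-buffer [7],

$$WCHB \equiv *[[\neg ri \wedge li];\ ro{\uparrow};\ lo{\uparrow};\ [ri \wedge \neg li];\ ro{\downarrow};\ lo{\downarrow}].$$

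Here $*[\cdot]$ is repetition and $[G]$ waits for $G$. The wires $li$ and $lo$ are the request and acknowledge of the input channel, and $ro$ and $ri$ are those of the output channel.

A *type* has forward latencies $f^+,f^-$ and backward latencies $b^+,b^-$. Its timing rules are

$$li{\uparrow}\xrightarrow{f^+}ro{\uparrow}\xrightarrow{b^+-g}lo{\uparrow},\qquad li{\downarrow}\xrightarrow{f^-}ro{\downarrow}\xrightarrow{b^--g}lo{\downarrow},$$

$$ri{\uparrow}\xrightarrow{g}ro{\downarrow},\qquad ri{\downarrow}\xrightarrow{g}ro{\uparrow}.$$

The last rule leads into the next handshake. All delays are positive, and $g$ is the same for all stages. The sequencing rules $lo{\uparrow}\to ro{\downarrow}$ and $lo{\downarrow}\to ro{\uparrow}$ also have delay $g$. They are implied by paths through the preceding stage, so we omit them.

A *library* is a finite set of types. Buffers are inserted empty, in any number and order. The stages of $S_3$ have $f^\pm=b^\pm=1$ and $g=1/2$.

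We use the following result of Burns [1]. A repetitive event-rule system has cycle time at most $\tau$ if and only if its transitions can be given real times $t$ with $t_{z'}-t_z+\epsilon\tau\ge\alpha$ for every rule from $z$ to $z'$ of delay $\alpha$ and occurrence index offset $\epsilon$.

Consider stages $1,\dots,N$, fed by a stage $0$. Let $u_j$ and $v_j$ be the times of $ro{\uparrow}$ and $ro{\downarrow}$ in stage $j$, all for the same message. Eliminating the times of the acknowledgments leaves, for $1\le j\le N$,

$$u_j\ge u_{j-1}+f_j^+,\qquad v_j\ge v_{j-1}+f_j^-, \tag{1}$$

$$v_{j-1}\ge u_j+b_j^+,\qquad u_{j-1}+\tau\ge v_j+b_j^-. \tag{2}$$

A solution of (1)–(2) is a *schedule*. Its *latency* is

$$\Delta=\tfrac12\big((u_N+v_N)-(u_0+v_0)\big).$$

One message enters every $\tau$ time units, so $\Delta/\tau$ is the mean number of messages in the pipeline.

In a ring of $N$ stages with one message, stage $N$ is stage $0$ one lap later. The ring therefore has cycle time at most $\tau$ exactly when some schedule satisfies

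$$u_N=u_0+\tau,\qquad v_N=v_0+\tau. \tag{3}$$

A type is *admissible* at $\tau$ if

$$\max(f^+,f^-)+\max(b^+,b^-)\le\tau/2. \tag{4}$$

A library is admissible if all its types are. Any arrangement of admissible types meets the delay bounds in assumption 1 of [11]. In the notation of that paper, let $f$ and $b$ be the two maxima in (4), and take $w=s=g$ and $x=u=f+b-g$. These values bound the direct paths from inputs to outputs and satisfy its inequalities (2)–(9). Each further half turn through a process adds at most $b\le\tau/2$.

### B. Skew

The *skew* after stage $j$ is $y_j=v_j-u_j-\tau/2$, the amount by which the pulse width exceeds half a cycle. We describe a type by its mean forward latency $F$, its *shift* $s$ and its *window* $[l,r]$, defined by

$$f^\pm=F\mp s/2,\qquad b^+=\tau/2-f^++l,\qquad b^-=\tau/2-f^--r. \tag{5}$$

The *stalls* of stage $j$ are $p_j=u_j-u_{j-1}-f_j^+$ and $q_j=v_j-v_{j-1}-f_j^-$.

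*Lemma 1:* A type is admissible if and only if its window contains both $0$ and $-s$. Inequalities (1)–(2) are equivalent to

$$0\le p_j\le y_{j-1}-l_j,\qquad 0\le q_j\le r_j-y_{j-1}. \tag{6}$$

Moreover,

$$y_j=y_{j-1}+s_j+q_j-p_j,\qquad \Delta=\sum_{j=1}^N\Big(F_j+\frac{p_j+q_j}{2}\Big), \tag{7}$$

and (3) holds if and only if $y_N=y_0$ and $\Delta=\tau$.

*Proof:* Condition (4) bounds the four sums $f^++b^+$, $f^-+b^-$, $f^-+b^+$ and $f^++b^-$ by $\tau/2$. By (5), these bounds read $l\le0$, $r\ge0$, $l\le-s$ and $r\ge-s$.

The inequalities (1) say that the stalls are nonnegative. Substituting $u_j=u_{j-1}+f_j^++p_j$ and $v_j=v_{j-1}+f_j^-+q_j$ into (2) gives the upper bounds in (6). The remaining claims follow by taking sums and differences of $u_j$ and $v_j$. ■

## III. Slack Matching a Ring of Three Processes

We first show that the ring can force an exact number of buffers, none of which stalls. We then encode a quantified Boolean formula in their shifts and windows.

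### A. From Runs to Rings

Given a set of triples $(s,l,r)$, a *closed run* of length $L$ is a sequence of $L$ triples, with repetition allowed, whose partial sums $y_0=0$, $y_j=y_{j-1}+s_j$ satisfy $y_{j-1}\in[l_j,r_j]$ for all $j$ and $y_L=0$.

*Lemma 2:* Let $L\ge2$ and a finite set of rational triples be given in binary, each window containing $0$ and $-s$. In polynomial time one can construct a library, admissible at $\tau=4$, that can bring $S_3$ to cycle time at most 4 if and only if there is a closed run of length $L$. Every successful insertion uses exactly $L$ buffers.

*Proof:* Let $W>0$ bound all $|s|$, $|l|$ and $|r|$, and put $\delta=1/(2L^2W)$. For each triple, use (5) to define a type with $F=1/L$, shift $\delta s$ and window $[\delta l,\delta r]$. Then $f^\pm>0$ and $b^\pm>1>g$. The type is admissible by lemma 1. The three original stages have $F=1$, shift $0$ and window $\{0\}$.

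Suppose that inserting $N$ buffers meets the target. By (6), the original stages do not stall, and each buffer has $p_j+q_j\le2\delta W=1/L^2$. Since $\Delta=4$, (7) gives

$$0\le\frac{L-N}{L}=\frac12\sum_j(p_j+q_j)\le\frac{N}{2L^2}.$$

If $N<L$, then $(L-N)/L\ge1/L>N/(2L^2)$, a contradiction. Thus $N=L$ and no stage stalls. The skew is $0$ on both sides of each original stage. Read around the ring from such a stage, the buffers form a closed run.

Conversely, insert the buffers of a closed run of length $L$ into one channel. With initial skew $0$ and no stalls, (6) holds, the skew returns to $0$, and $\Delta=4$. ■

### B. Encoding a Quantified Formula

Let $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, where $n\ge1$ and $\varphi$ has $m$ clauses of at most three distinct literals. Deciding whether $\Phi$ is true is PSPACE-complete [9]. Put

$$B_j=2^{n-j}\quad(0\le j\le n),\qquad L=2^n(n+m+7)-4.$$

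A closed run will list the leaves of a strategy tree for $\Phi$. As in the reduction of Fearnley and Jurdziński [3], we store several counts as digits of one number and check the strategy on nested blocks. Here, however, there is no control state to dictate when a check occurs. We force the checks by means of *ticks*, which must occur often if the skew is ever to return to zero.

We use the following types:

- a *marker* $M$;
- *literals* $X_i,\bar X_i$ and *commitments* $G_i,\bar G_i$, for $1\le i\le n$;
- types $K_{h,1},K_{h,2},K_{h,3}$ for each clause $h$;
- *ticks* $T_0,\dots,T_n$.

Write $\#c$ for the number of occurrences of type $c$ in a sequence. For each $0\le j\le n$ we define a list $\mathcal E_j$ of linear forms in these numbers. If $j\ge1$, it contains

$$\#X_j-B_j\,\#G_j,\qquad \#\bar X_j-B_j\,\#\bar G_j. \tag{8}$$

If $j<n$ and $Q_{j+1}=\forall$, it contains

$$\#X_{j+1}-\#\bar X_{j+1}. \tag{9}$$

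The list $\mathcal E_n$ also contains, for every variable $x_i$ and every clause $h$,

$$\#X_i+\#\bar X_i-\#M,\qquad \sum_{t=1}^3\#K_{h,t}-\#M,\qquad \sum_{\lambda\in h}\#\lambda-\sum_{t=1}^3t\,\#K_{h,t}, \tag{10}$$

where $\lambda$ ranges over the literal types of $h$. Finally, let

$$D_j=2\,\#M-B_j\,\#T_j.$$

Arrange all the forms in the order $D_0,\mathcal E_0,D_1,\mathcal E_1,\dots,D_n,\mathcal E_n$. Call them $\phi_0,\dots,\phi_{d-1}$, and define $e(j)$ by $D_j=\phi_{e(j)}$. Put

$$R=12\cdot2^nL,\qquad W=R^d,\qquad Y=\sum_{e=0}^{d-1}R^e\phi_e.$$

The shift of type $c$ is the coefficient of $\#c$ in $Y$. Hence the total shift of a sequence is the value of $Y$ on it.

The tick $T_j$ has shift $-B_jR^{e(j)}$, and we give it the window

$$\big[-\tfrac12R^{e(j)},\ (B_j+\tfrac12)R^{e(j)}\big].$$

Every other type has window $[-W,W]$. There are $O(n+m)$ types, and all these numbers have polynomially many bits.

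*Lemma 3:* On any sequence of length at most $L$, the following hold.

1) $|Y|<W$, and $Y=0$ if and only if all forms vanish.

2) $Y$ lies in the window of $T_j$ if and only if $0\le D_j\le B_j$ and all forms after $D_j$ vanish.

*Proof:* Each coefficient of each form has absolute value at most $3\cdot2^n$, so $|\phi_i|\le R/4$. Consequently

$$\Big|\sum_{i<e}R^i\phi_i\Big|<\tfrac12R^e\qquad(0\le e\le d).$$

In particular $|Y|<W$. If $\phi_e$ is the last nonzero form, then $|Y|>R^e/2$. This proves the first claim.

If the last nonzero form comes after $D_j$, then $|Y|>\frac12R^{e(j)+1}\ge(B_j+\frac12)R^{e(j)}$, so $Y$ is outside the window. If all forms after $D_j$ vanish, then $Y=(D_j+\theta)R^{e(j)}$ with $|\theta|<\frac12$. This lies in the window exactly when the integer $D_j$ lies in $[0,B_j]$. ■

Applying the first claim to sequences of length one shows that all shifts lie in $[-W,W]$. Thus every window contains $0$ and $-s$, as lemma 2 requires.

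*Lemma 4:* If $\Phi$ is true, there is a closed run of length $L$.

*Proof:* Call an assignment $\sigma$ to $x_1,\dots,x_j$ *winning* if the rest of $\Phi$ is true under it. For each winning $\sigma$ we define a sequence $w_\sigma$, said to be of level $j$. Let $\Gamma$ be $G_j$ if $x_j$ is true and $\bar G_j$ if it is false. For $j=0$, let $\Gamma$ be empty.

If $j=n$, let $w_\sigma=T_n\,\Gamma\,M\,\Lambda\,T_n$. Here $\Lambda$ lists the $n$ literals true under $\sigma$ and, for each clause $h$, the type $K_{h,t}$, where $t$ is the number of true literals of $h$.

If $j<n$, let

$$w_\sigma=T_j\,\Gamma\,w_{\sigma'}\,w_{\sigma''}\,T_j.$$

When $Q_{j+1}=\forall$, the assignments $\sigma'$ and $\sigma''$ are the two extensions of $\sigma$. Otherwise both are the same winning extension.

A sequence of level $j$ has $B_j$ markers and two ticks $T_j$, so $D_j$ vanishes on it. The forms of $\mathcal E_j$ vanish on it by construction. The later forms vanish by downward induction, since they involve neither $T_j$ nor $\Gamma$.

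Take the sequence for the empty assignment, and consider one of its constituent sequences of level $j$. What precedes it consists of complete sequences of level $j$, together with ticks and commitments of index less than $j$. So $D_j$ and all later forms vanish just before its opening tick. Just before its closing tick, $D_j=B_j$ and all later forms vanish. By lemma 3, every window is respected and the total shift is $0$.

There are $2(2^{n+1}-1)$ ticks, $2^{n+1}-2$ commitments and $2^n(1+n+m)$ other entries. These numbers sum to $L$. ■

*Lemma 5:* If there is a closed run of length $L$, then $\Phi$ is true.

*Proof:* The ticks $T_0,\dots,T_j$ separate the run into possibly empty pieces, which we call *$j$-blocks*. For $j<n$, each $j$-block consists of $(j+1)$-blocks separated by ticks $T_{j+1}$.

Consider a prefix of the run that stops at either end of a $j$-block. We claim that on this prefix the forms of $\mathcal E_j$ vanish and $|D_j|\le B_j$. Since $\#T_i$ occurs only in $D_i$, lemma 3 gives the following cases.

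- At the beginning and at the end of the run, all forms vanish.
- Just before or after a tick $T_i$ with $i<j$, both $D_j$ and the forms of $\mathcal E_j$ vanish.
- Just before a tick $T_j$ we have $D_j\in[0,B_j]$, and just after it $D_j\in[-B_j,0]$. The forms of $\mathcal E_j$ vanish at both points.

Subtracting the values at the two ends shows that $\mathcal E_j$ vanishes on every $j$-block. The block contains no $T_j$, so $D_j$ increases across it by twice its number of markers. Hence a $j$-block has at most $B_j$ markers.

In particular, an $n$-block has at most one marker. If it has none, then by (10) it has no literals. If it has one, call it a *leaf*. By (10), a leaf contains exactly one literal of each variable, and the resulting assignment satisfies every clause.

In a $j$-block with $j\ge1$, the numbers $\#X_j$ and $\#\bar X_j$ count the leaves with each value of $x_j$. They are multiples of $B_j$ by (8), and their sum is at most $B_j$. So all leaves of the block agree on $x_j$. The block lies in an $i$-block for every $i\le j$, and therefore its leaves agree on $x_1,\dots,x_j$.

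We show by downward induction on $j$ that this common assignment is winning whenever the block contains a leaf. For $j=n$ this was shown above. Let $j<n$. If $Q_{j+1}=\exists$, any $(j+1)$-block inside it that contains a leaf supplies a winning extension. If $Q_{j+1}=\forall$, then by (9) there are leaves with both values of $x_{j+1}$, and their $(j+1)$-blocks show that both extensions are winning.

It remains to find a leaf. All forms vanish on the whole run. If it had no marker, the forms $D_j$, (10) and (8) would force every count to be zero, although $L>0$. So some $0$-block contains a leaf, and the empty assignment is winning. ■

### C. Complexity of Slack Matching

*Theorem 1:* Given a library that is admissible at $\tau=4$, with rational delays in binary, it is PSPACE-complete to decide whether its buffers can bring $S_3$ to cycle time at most 4. The problem remains PSPACE-complete if the repetitive event-rule system, the target, positive integer buffer costs and a budget are also part of the input.

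*Proof:* Hardness follows from lemmas 2, 4 and 5. For the second version, use unit costs and budget $L$.

For membership, the number of buffers is at most exponential in the input length. In the second version it is bounded by the budget. In the first it is at most $1/\min_cF_c$, by (7).

Scale the delays and the target to integers. Burns' inequalities are difference constraints. If they are feasible, shortest paths give an integer solution bounded in absolute value by the number of variables times the largest absolute value of a constant. Every time therefore needs only polynomially many bits.

A nondeterministic algorithm guesses the times of the original processes and checks their internal rules. It then traverses each channel, guessing one buffer and its times at each step. It checks the rules within and between consecutive stages, and it accumulates the cost. This takes polynomial space, and NPSPACE = PSPACE [9]. ■

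*Corollary 1:* Unless NP = PSPACE, no polynomial time algorithm converts every such library into a rational MILP that is feasible exactly when the library can bring $S_3$ to cycle time at most 4.

*Proof:* Feasibility of a rational MILP is in NP [14]. ■

The binary encoding matters. With integer delays and target, a ring with one message can be slack matched in time polynomial in $\tau$ and the input length. One fixes $u_0=0$, tries each $v_0$, and searches over the last original stage passed and the integer pair $(u_j,v_j)\in[0,2\tau]^2$.

## IV. Size of MILPs for Dynamic Slack

We now prove a lower bound that needs no complexity assumption. The *profile* of a schedule of a pipeline is the pair $(\mathbf n,\Delta)$, where $n_c$ is the number of buffers of type $c$. Let $\Pi$ be the set of all profiles of pipelines from a library at cycle time $\tau$. It records how many messages each mixture of buffers can hold in some order. For one type with $f^\pm=f$ and $b^\pm=b$, it is given by

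$$nf\le\Delta\le n(\tau/2-b),\qquad n\in\mathbb N.$$

After division by $\tau$, these are constraints (21)–(22) of [11].

Consider a MILP with rational coefficients, in the variables $(\mathbf n,\Delta)$ and any number of others. Any of the variables may be restricted to the integers. The MILP *describes* the library if the projection of its solution set onto $(\mathbf n,\Delta)$ is at finite Hausdorff distance from $\Pi$. That is, every point of either set is within a fixed distance of the other set. The distance may depend arbitrarily on the library and the MILP. The *size* of the MILP is its number of inequalities. Equations are not counted.

An exact extension of the pipeline summary in either formulation of [11], valid for all positive lengths, would give such a description. For the second formulation one adds the two rules of the sending process and an equation defining $\Delta$.

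### A. The Cone of a Library

Fix an admissible library of $k$ types with integer delays, and let $\tau$ be an even integer. We define a finite directed graph $H$ on integer skews. For every type $c$ and all integers $y,p,q$ with $0\le p\le y-l_c$ and $0\le q\le r_c-y$, there is an arc from $y$ to $y+s_c+q-p$. Its profile consists of one buffer of type $c$ and latency $F_c+(p+q)/2$. Windows lie in $[-\tau/2,\tau/2]$, so there are $O(k\tau^3)$ arcs.

By lemma 1, walks in $H$ correspond to integer schedules. Let $C$ be the convex cone generated by the profiles of the simple cycles of $H$.

*Lemma 6:* $\Pi$ and $C$ are at finite Hausdorff distance.

*Proof:* For a fixed nonempty pipeline, the schedules with $u_0=0$ form a polytope. Its vertices are integral, because (1)–(2) are difference constraints with integer constants. Thus every profile is a convex combination of profiles of walks. A walk decomposes into simple cycles and one simple path, so its profile is within a fixed distance of $C$. Since $C$ is convex, the same holds for the convex combinations.

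Conversely, there is an arc of type $c$ from every integer in $[l_c,r_c]$ to every integer in $[l_c+s_c,r_c+s_c]$. Both intervals contain $0$, by admissibility. So every vertex on a cycle has an arc from $0$ and an arc to $0$.

Write a point of $C$ as a combination of profiles of simple cycles $\gamma$, with coefficients $\lambda_\gamma\ge0$. Traverse each $\gamma$ exactly $\lfloor\lambda_\gamma\rfloor$ times, passing through $0$ between cycles. There are finitely many simple cycles, so the profile of this walk is within a fixed distance of the point. ■

*Lemma 7:* If a MILP of size $\kappa$ describes the library, then $C$ is a linear image of a polyhedral cone defined by $\kappa$ inequalities and some equations.

*Proof:* Let $Q$ be the polyhedron obtained by dropping the integrality conditions. Let $Q_\infty$ be its recession cone, obtained by also setting all constant terms to zero. Since $Q$ is the sum of a polytope and $Q_\infty$, every solution of the MILP is within a fixed distance of $Q_\infty$.

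The cone $Q_\infty$ is rational, so it is generated by finitely many integer vectors. Adding a nonnegative integer combination of them to a solution gives another solution. Start from any one solution and round coefficients down. This shows that every point of $Q_\infty$ is within a fixed distance of a solution.

By lemma 6, the projection of $Q_\infty$ is therefore at finite Hausdorff distance from $C$. Both are closed cones. If a point lay in only one of them, its multiples would be arbitrarily far from the other. Hence they are equal. ■

### B. Embedding an Integer Hull

*Lemma 8:* Let $A$ be a $d\times e$ matrix of nonnegative integers with no zero column, and let $\beta\in\mathbb N^d$. Let $R\ge3$ be an integer greater than every entry of $A$ and $\beta$. There is a library of $e+2$ types with integer delays, admissible at $\tau=16R^{d+1}$, such that

$$P=\operatorname{conv}\{x\in\mathbb N^e:Ax=\beta\}$$

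is a linear image of the intersection of $C$ with an affine subspace.

*Proof:* Put $W=R^{d+1}$ and $g=1$. Give every type $F=2W$, with the following shifts and windows.

| Type | Shift | Window |
|---|---|---|
| item $i$, for $1\le i\le e$ | $2\sum_{h=1}^dA_{hi}R^h$ | $[-2W,2W]$ |
| marker | $4-2\sum_{h=1}^d\beta_hR^h$ | $[-2W,2W]$ |
| tick | $-2$ | $[0,2]$ |

All shifts are even and have absolute value at most $2W$. By (5), the delays are integers with $W\le f^\pm\le3W$ and $b^\pm\ge3W$. By lemma 1, the library is admissible.

Let $\mathbf n_I$ be the vector of item counts and $n_M$ the marker count. Intersect $C$ with the affine subspace

$$n_M=1,\qquad A\mathbf n_I=\beta,\qquad \Delta=F\sum_cn_c. \tag{11}$$

We show that the projection of this intersection onto $\mathbf n_I$ is $P$.

Let $x\in\mathbb N^e$ satisfy $Ax=\beta$. Take a tick, a marker, $x_i$ copies of each item $i$, and another tick. Without stalls, the skew starts at $0$, stays in $[-2W,2]$, equals $2$ before the last tick, and ends at $0$. This is a closed walk in $H$. Its profile satisfies (11) and has $\mathbf n_I=x$. By convexity, the projection contains $P$.

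Conversely, write a point of $C$ satisfying (11) as a combination of profiles of cycles with positive weights. By (7) and the last equation of (11), none of these cycles has a stall. Cut each cycle at its ticks into *blocks*, regarding a cycle with no tick as one block. Give each block the weight of its cycle.

A block between ticks starts at a skew in $[-2,0]$ and ends at a skew in $[0,2]$. A cycle with no tick has total shift $0$. In both cases the total shift of the block lies in $[0,4]$.

For a block with $\mu$ markers and item vector $x$, put

$$E=Ax-\mu\beta,\qquad z=\sum_{h=1}^dE_hR^{h-1}.$$

Its total shift is $2(2\mu+Rz)$, so

$$0\le2\mu+Rz\le2. \tag{12}$$

By (11), the weighted sum of $E$ over all blocks is zero, and so is that of $z$. Since $R\ge3$, (12) forces the integer $z$ to be at most $0$. Therefore $z=0$ in every block. Now (12) gives $\mu\le1$, and hence $E_h\ge-\beta_h>-R$.

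We show by induction on $h$ that $E_h=0$ in every block. If $E_1,\dots,E_{h-1}$ vanish, then $z=0$ makes $E_h$ a multiple of $R$. As $E_h>-R$, it is nonnegative. Its weighted sum is zero, so it vanishes in every block.

Thus a block with a marker has $Ax=\beta$. A block without one has $Ax=0$, and so $x=0$. The blocks with a marker have total weight $n_M=1$. It follows that $\mathbf n_I\in P$. ■

### C. Bounds on the Size

We use the following theorem of Rothvoss [12]. For even $\nu$, any polyhedron that has the perfect matching polytope of the complete graph on $\nu$ vertices as a linear image needs $2^{\Omega(\nu)}$ inequalities.

*Theorem 2:*

1) Every library of $k$ types with integer delays that is admissible at an even integer $\tau$ is described by a linear program of size $O(k\tau^3)$.

2) For every even $\nu\ge2$ there is such a library with $k=\binom{\nu}{2}+2$ and $\tau=16\cdot3^{\nu+1}$ for which every describing MILP has size $2^{\Omega(\nu)}$. This is both $2^{\Omega(\sqrt k)}$ and $\tau^{\Omega(1)}$.

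*Proof:* The cone $C$ is the set of profiles of nonnegative circulations in $H$. This is a linear program with one inequality per arc, and it describes the library by lemma 6.

For the second claim, apply lemma 8 to the vertex-edge incidence matrix of the complete graph on $\nu$ vertices, with $\beta=(1,\dots,1)$ and $R=3$. Then $P$ is the perfect matching polytope. Given a describing MILP of size $\kappa$, take the cone from lemma 7 and add the equations (11). The result is a polyhedron with $\kappa$ inequalities that has $P$ as a linear image. Hence $\kappa\ge2^{\Omega(\nu)}$. ■

The buffers in this construction are not extreme: all their forward and backward latencies lie between $\tau/16$ and $\tau/2$.

*Corollary 2:* For every $\kappa$ there are a target and an admissible library of five types that no MILP of size at most $\kappa$ describes.

*Proof:* Rubin [13] shows that the convex hull of $\{x\in\mathbb N^2:a_1x_1+a_2x_2\le\beta\}$, for positive integers $a_1,a_2,\beta$, can have arbitrarily many vertices. Choose an instance with more than $2^\kappa$ vertices, and apply lemma 8 with $A=(a_1,a_2,1)$. Then $P$ is affinely isomorphic to this polygon.

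As in theorem 2, a describing MILP of size at most $\kappa$ would make $P$ a linear image of a polyhedron with at most $\kappa$ inequalities. Such a polyhedron has at most $2^\kappa$ nonempty faces. But the preimages of the vertices of $P$ are distinct nonempty faces, a contradiction. ■

## V. Prior Work

Williams [16] and Lines [7] relate the throughput of a pipeline to the number of messages it holds. Prakash and Martin [11] build their MILPs on this relation and on the analysis of Burns [1]. Faster methods have been proposed by Venkataramani and Goldstein [15] and, for hierarchical systems, by Gill, Gupta and Singh [4].

Kim and Beerel [6] prove NP-completeness of an asynchronous pipeline optimization problem. Prakash [10] proves NP-completeness of slack matching by a reduction from subset sum. In the problem studied here, a solution must also give the order of up to exponentially many buffers. Theorem 1 shows that there is no short certificate for it unless NP = PSPACE.

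The closest technical work is that of Fearnley and Jurdziński [3], who prove that reachability in bounded one-counter automata is PSPACE-complete. We take two ideas from them: testing a digit together with all higher digits, and verifying a strategy by counting choices in nested blocks. Their automata have control states and arbitrary interval guards. Our runs have no control states, and admissibility requires every guard to contain $0$ and $-s$. The ticks and the forms $D_j$ overcome these two restrictions. The forms (10) follow the textbook reduction from satisfiability to subset sum.

Lemma 7 is an application of the structure theory of rational mixed integer sets [5], [8]. The polyhedral lower bounds that we transfer are those of Rothvoss [12] and Rubin [13]. Cevallos, Weltge and Zenklusen [2] show that small mixed integer formulations of the matching polytope need many integer variables. Theorem 2 can allow any number of integer variables because it concerns pipelines of unbounded length.

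## VI. Conclusions and Future Work

The compact formulations of [11] do not extend exactly to a library of buffers, even when all the buffers share one handshake and meet the delay bounds of that paper. With binary delays, choosing from a library is PSPACE-complete for a fixed ring. Describing the dynamic slack of pipelines of all lengths can require $2^{\Omega(\sqrt k)}$ inequalities.

Both bounds use finely specified delays, and the upper bounds polynomial in $\tau$ show that this cannot be avoided for the two problems considered. Neither bound excludes conservative formulations that miss some valid designs. Theorem 2 does not cover formulations that cap the number of buffers, although corollary 1 does if the cap preserves exactness.

Our reduction uses a number of types that grows with the formula. We do not know whether a fixed number of admissible types suffices for PSPACE-hardness. We also do not know the least number of types, between two and five, for which descriptions of constant size cease to exist.
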